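\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\mes{\operatorname{mes}}
\def\Pois{\operatorname{Pois}}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem*{ex*}{Example}

\newcounter{remnr}
\newcommand{\rem}{\par\stepcounter{remnr}\vspace{2mm}\noindent{\bf \arabic{remnr}.} }

\begin{document}

\title{Poisson asymptotics for random projections: \\ a proof by moving one point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benjamini, Schramm, and Sodin showed that a random one-dimensional projection of many
unit vectors in high dimension is locally Poisson in the limit, provided that the pairs
which are far from orthogonal are rare in a weighted sense. We give a short proof of
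their theorem, under the same hypothesis. It uses only the density of one coordinate of
a random unit vector, and no moment beyond the second.
\end{abstract}

\section{Introduction}

Take unit vectors $x_1, \dots, x_n \in \RR^d$, and let $U$ be uniformly distributed on
the sphere $S^{d-1}$. All limits are taken along a sequence of such configurations in
which both $n$ and $d$ tend to infinity. To observe the projections near a fixed level
$a \in \RR$, put
\[ X_j = n \big( \< x_j, \sqrt{d}\, U \> - a \big)~, \qquad
   \xi_a = \sum_{j=1}^n \delta_{X_j}~. \]
Thus $\xi_a(B)$ counts the indices $j$ for which $X_j \in B$. We write $\mes$ for
Lebesgue measure, and $\phi(h) = (2\pi)^{-1/2} e^{-h^2/2}$.

\begin{thm*}[Benjamini--Schramm--Sodin \cite{BSS}]
Suppose that
\begin{equation}\label{eq:hyp}
  \sum_{i<j\,:\ |\< x_i, x_j \>| \geq \eps}
  \min \left( \frac{1}{\sqrt{1 - |\< x_i, x_j \>|}}, \,\, n \right) = o(n^2)
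\end{equation}
for every $\eps > 0$ (with $1/0 = \infty$). Then, for every $a \in \RR$ and every
bounded Borel set $I \subset \RR$,
\[ \xi_a(I) \overset{D}{\longrightarrow} \Pois(\phi(a) \mes I)~. \]
\end{thm*}

The argument in \cite{BSS} goes through the joint density of $k$ projections and the
$k$-th factorial moment, for every $k$, and then through conditioning on the absence of
correlated pairs in $I$. We replace all this with one observation: by tilting $U$
towards $x_i$, one can move the point $X_i$ any bounded distance while the points near
it typically stay almost still. Moving a point out of $I$ turns $k+1$ points into $k$,
and this gives the recursion that defines the Poisson probabilities. Related earlier
work is discussed in Section~\ref{s:r}.

\begin{ex*}
The $n = 2^{d-1}$ vectors $d^{-1/2}(1, \pm 1, \dots, \pm 1)$ satisfy (\ref{eq:hyp}).
Indeed, the mean of $\< x_i, x_j \>^2$ over all $i,j$ is $1/d$, so the sum has at most
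$n^2/(\eps^2 d)$ terms, and each of them is at most $\sqrt{d/2}$. (We take half of the
cube considered in \cite{BSS}, since antipodal pairs would contribute $n^2/2$.)
\end{ex*}

\section{Proof of Theorem}\label{s:p}

For a unit vector $x$, the variable $\< x, \sqrt{d}\, U \>$ has the classical density
\[ \phi_d(h) = c_d \, (1 - h^2/d)_+^{(d-3)/2}~, \qquad c_d \to (2\pi)^{-1/2}~. \]
For large $d$ these functions are uniformly bounded, and $\phi_d \to \phi$ locally
uniformly. Below, $s$ and $u$ range over an arbitrary fixed bounded set, and all
estimates are uniform in $s$, $u$, and the indices $i,j$ under consideration.

Set $h_s = a + s/n$ and $r_s = \sqrt{d - h_s^2}$, and let $V_i$ be a uniformly
distributed unit vector orthogonal to $x_i$. Given $X_i = s$, the vector $\sqrt{d}\, U$
has the law of $h_s x_i + r_s V_i$. Hence the points $X_j$, $j \neq i$, have the joint
law of
\begin{equation}\label{eq:X}
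  X_{ij}(s) = n \big( \rho\, h_s + r_s \< x_j, V_i \> - a \big)~, \qquad
  \rho = \rho_{ij} = \< x_i, x_j \>~.
\end{equation}
Pick $i$ uniformly at random, independently of $V_1, \dots, V_n$, and let
$\zeta_s = \sum_{j \neq i} \delta_{X_{ij}(s)}$; the same $i$ and $V_i$ are used for all
$s$. Each $X_i$ has density $\phi_d(h_s)/n$ at $s$. So, for bounded Borel sets $B, B'$
and any function $f$, conditioning on $X_i$ gives
\begin{equation}\label{eq:palm}
  \EE \sum_{i=1}^n \1_B(X_i) \, f \Big( \sum_{j \neq i} \1_{B'}(X_j) \Big)
  = \int_B \phi_d(h_s) \, \EE f(\zeta_s(B')) \, ds~,
\end{equation}
where $\phi_d(h_s) \to \phi(a)$.

\begin{lemma*}
Under (\ref{eq:hyp}), every bounded Borel set $B$ satisfies
\[ \text{\rm (i)} \ \ \EE \zeta_s(B) \to \phi(a) \mes B~, \qquad
   \text{\rm (ii)} \ \ \EE | \zeta_s(B) - \zeta_0(B) | \to 0~. \]
\end{lemma*}

\begin{proof}
The component of $x_j$ orthogonal to $x_i$ has length $\sqrt{1 - \rho^2}$. Therefore,
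if $|\rho| < 1$, the density of $X_{ij}(s)$ at $u$ equals
\begin{equation}\label{eq:dens}
  \frac{1}{n \sigma} \, \phi_{d-1} \Big( \frac{h_u - \rho\, h_s}{\sigma} \Big)~, \qquad
  \sigma = r_s \sqrt{\frac{1 - \rho^2}{d-1}} = (1 + o(1)) \sqrt{1 - \rho^2}~.
\end{equation}
Since a probability is also at most $1$, for all $\rho$ we get
\begin{equation}\label{eq:pair}
  \PP \{ X_{ij}(s) \in B \}
  \leq \frac{C_B}{n} \min \left( \frac{1}{\sqrt{1 - |\rho|}}, \,\, n \right)~.
\end{equation}

Let $\eps \to 0$ so slowly that (\ref{eq:hyp}) remains true. By (\ref{eq:pair}), the
pairs with $|\rho| \geq \eps$ contribute $o(1)$ to the right-hand sides of
\begin{align*}
  \EE \zeta_s(B) &= \frac1n \sum_i \sum_{j \neq i} \PP \{ X_{ij}(s) \in B \}~, \\
  \EE | \zeta_s(B) - \zeta_0(B) |
    &\leq \frac1n \sum_i \sum_{j \neq i}
      \EE \big| \1_B(X_{ij}(s)) - \1_B(X_{ij}(0)) \big|~.
\end{align*}
There remain $(1 + o(1))\, n^2$ ordered pairs, because each term of (\ref{eq:hyp}) is
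at least~$1$. For these $|\rho| < \eps$, so the density (\ref{eq:dens}) is
$(\phi(a) + o(1))/n$. This proves~(i).

For the same pairs, (\ref{eq:X}) gives $X_{ij}(s) = \alpha X_{ij}(0) + \beta$, with
the non-random coefficients
\[ \alpha = \frac{r_s}{r_0} = 1 + O\Big( \frac{1}{nd} \Big)~, \qquad
   \beta = \rho s + (\alpha - 1) \, n a (1 - \rho) = o(1)~. \]
Consequently,
\[ \EE \big| \1_B(X_{ij}(s)) - \1_B(X_{ij}(0)) \big|
   \leq \frac{C}{n} \int_\RR | \1_B(\alpha t + \beta) - \1_B(t) | \, dt = o(1/n)~, \]
since translation and dilation act continuously on $L^1(\RR)$. This proves~(ii).
\end{proof}

Now take an auxiliary bounded interval $K$, of positive length and disjoint from $I$,
and write
\[ N = \xi_a(I)~, \quad \lambda = \phi(a) \mes I~, \qquad
   M = \xi_a(K)~, \quad \mu = \phi(a) \mes K~. \]

\vspace{2mm}\noindent
{\bf Step 1:} {\em Counting the points in $K$.} Use (\ref{eq:palm}) with $B = B' = K$.
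The choice $f = 1$ gives $\EE M \to \mu$, and the choice $f(m) = m$ gives
$\EE M(M-1) \to \mu^2$, by~(i). Hence $\EE (M - \mu)^2 \to \mu$, and
\begin{equation}\label{eq:lln}
  \limsup \EE | M/\mu - 1 | \leq \mu^{-1/2}~.
\end{equation}

\vspace{2mm}\noindent
{\bf Step 2:} {\em Moving a point from $I$ to $K$.} Fix an integer $k \geq 0$, and let
\[ p_k = \PP \{ N = k \}~, \qquad q_k = \PP \{ \zeta_0(I) = k \}~. \]
By (ii), $\PP \{ \zeta_s(I) = k \} = q_k + o(1)$. Use (\ref{eq:palm}) with $B' = I$ and
$f = \1_{\{k\}}$, first for $B = I$ and then for $B = K$:
\begin{align}
  (k+1) \, p_{k+1} &= \lambda \, q_k + o(1)~, \label{eq:in} \\
  \EE \big[ M \, \1_{\{N = k\}} \big] &= \mu \, q_k + o(1)~. \label{eq:out}
\end{align}
Dividing (\ref{eq:out}) by $\mu$ and applying (\ref{eq:lln}), we obtain
$\limsup |q_k - p_k| \leq \mu^{-1/2}$. Neither $p_k$ nor $q_k$ depends on $K$, which
may be as long as we please. So $q_k - p_k \to 0$, and (\ref{eq:in}) becomes
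\begin{equation}\label{eq:rec}
  (k+1) \, p_{k+1} = \lambda \, p_k + o(1)~.
\end{equation}
The laws of $N$ are tight, as $\EE N \to \lambda$. By (\ref{eq:rec}), any subsequential
limit law $(\pi_k)_{k \geq 0}$ satisfies $\pi_k = \pi_0 \lambda^k / k!$, and is
therefore $\Pois(\lambda)$. \qed

\section{Some remarks}\label{s:r}

\rem Two ingredients above come from \cite{BSS}: the slowly decreasing threshold
$\eps$, and the estimate (\ref{eq:pair}), which is a conditional form of Lemma~2
there. That paper, which contains the only earlier proof known to us, computes the
factorial moments of $N$ when $\max_{i \neq j} |\rho_{ij}| \to 0$. For the general case,
it shows that $\PP(A) \to 0$, where $A$ is the event that $X_i, X_j \in I$ for some
$i \neq j$ with $|\rho_{ij}| \geq \eps$, and states that the computation can be repeated
given the complement of $A$. To repeat it, one needs $A$ to remain unlikely, on average
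over nearly orthogonal $k$-tuples, when all $k$ points are conditioned to fall in $I$.
This does not follow formally from $\PP(A) \to 0$, and is not spelled out in \cite{BSS}.
The question does not arise here, because the function $f$ in Step~2 is bounded.

\rem A proof by moments cannot avoid some such truncation, since (\ref{eq:hyp}) allows
the third moment of $N$ to diverge. Let $d = n$ and $m = \lfloor n^{2/5} \rfloor$, and
take $x_1 = \dots = x_m = e_1$ and $x_j = e_j$ for $j > m$, where the $e_j$ are
orthonormal. The sum in (\ref{eq:hyp}) is at most $m^2 n = o(n^2)$. Yet, if
$\lambda > 0$,
\[ \EE \binom{N}{3} \geq \binom{m}{3} \, \PP \{ X_1 \in I \}
   = \binom{m}{3} \, \frac{\lambda + o(1)}{n} \to \infty~. \]

\rem The general principles behind the proof are classical, although we have not
needed to quote them. The process $\zeta_s$ is the reduced Palm version of $\xi_a$ at
$s$, and (\ref{eq:palm}) is Campbell's formula. Step~2 is an elementary, approximate
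instance of the fact that reduced Palm distributions which do not depend on the
location characterise mixed Poisson and binomial processes (Slivnyak, Papangelou,
Kallenberg; see \cite{K}). The recursion (\ref{eq:rec}) is the identity underlying the
Chen--Stein method \cite{C}; for the link between that method and Palm distributions,
see Chen and Xia \cite{CX}.

\rem Poisson limits have been derived from small perturbations before. Biskup and
Louidor \cite{BL}, and then Yakir and Zeitouni \cite{YZ}, add to a Gaussian field a
small independent copy of itself. This displaces all the relevant points almost
independently, and the limit is identified through a theorem of Liggett \cite{L} on
invariant measures. Our perturbation displaces essentially one point, so no
classification of invariant measures is required.

\rem The theorem is a local counterpart of the result of Diaconis and Freedman
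\cite{DF} on the empirical distribution of the projections, and Step~1 is a
second-moment argument in the same spirit as theirs. Related Poisson limits for the
energy levels of spin systems were obtained by Bovier and Kurkova \cite{BK}, from
estimates on $k$-tuples for all $k$.

\end{document}
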